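# Effective Sample Size Enlargement for Functionals That Are Operator Concave Along Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Shannon entropy and several other separable functionals of a distribution on $S$ symbols, the best estimator with $n$ samples has the bias of the maximum likelihood estimator (MLE) with $n\ln n$ samples. We show that this gain needs neither separability, symmetry, nor commutativity.

We observe $n$ i.i.d. positive semidefinite $S\times S$ matrices of unit trace, with an arbitrary law, and estimate a functional $F$ of their mean. Discrete distributions are the diagonal case. Suppose that $F$ is continuous, smooth in the interior, and operator concave on every line segment. For fixed $\eta>0$, large $n$ and $S\le n\ln n$, one explicit estimator has root mean squared error
$$O\Big(\omega_2\big(C\sqrt{S/(n\ln n)}\big)+n^{\eta}\omega_1(n^{-1/2})\Big),$$
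where $\omega_1,\omega_2$ are multivariate Ditzian–Totik moduli of $F$.

If also $n$ is at most polynomial in $S$, the hardest such functional that is Lipschitz in Hellinger distance has minimax squared error of order $S/(n\ln n)$. Under ordinary concavity the order is $\min\{1,S/n\}$, which the MLE attains.

As an application, for $S\le n\ln n$ the von Neumann entropy of the second moment matrix of an arbitrary random unit vector in $\mathbb C^S$ has minimax risk of order $S^2/(n\ln n)^2+\ln^2S/n$, the same as the Shannon entropy. In stated ranges of $n$, we also find the minimax rates for matrix power sums, fidelity, and mutual information across a worst case known channel.

## I. Introduction

Many statistical tasks call for a single number computed from a distribution whose alphabet size $S$ is comparable to the sample size $n$. Jiao, Venkat, Han and Weissman [1] determined the worst case risk of the MLE for the entropy and the power sums. They identified its bias with the error of Bernstein approximation, which is governed by the second-order Ditzian–Totik modulus at scale $n^{-1/2}$. The minimax rates, found in [2], [3] after the work of Valiant and Valiant [4], replace $n$ by $n\ln n$ in the bias. This is called *effective sample size enlargement*.

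The same gain has since been obtained for additive Lipschitz functionals [5], for symmetric functionals [6], [7], and for divergences [8]. These results reduce the problem to one in one or two variables, by treating symbols separately or by estimating the multiset of probabilities. That reduction is unavailable when the coordinates interact in an unsymmetric way, as they do in the mutual information across a given channel.

Sometimes there are no coordinates at all. Let $x$ be a random unit vector in $\mathbb C^S$ and let $\Sigma=\mathbb Exx^*$. The von Neumann entropy $-\operatorname{tr}\Sigma\ln\Sigma$ measures the spread of feature vectors [9], and it equals the Shannon entropy when $x$ ranges over an orthonormal basis. Kong and Valiant [10] estimate the spectrum of a covariance matrix from $o(S)$ samples, but assume that the data are a linear image of independent coordinates. The theory of smooth functionals [11], [12] needs derivative bounds that the entropy violates at small eigenvalues.

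The main contribution of this paper is a structural condition that yields the enlargement in all these settings: the restriction of $F$ to each line segment is operator concave. Under this condition a single estimator obeys a Ditzian–Totik bias bound with $n\ln n$ in place of $n$. The bound is sharp for the examples in Table I, and it fails for general concave functionals. We know of no earlier estimator of the von Neumann entropy or the fidelity that is consistent with $o(S)$ samples for every law of $x$.

Several ingredients are borrowed:

- Unbiased estimation of a Taylor expansion around a pilot estimate is classical [13], [14].
- Polynomials of logarithmic degree drive [2], [3].
- Evaluating a function from logarithmically many Taylor coefficients at an easy point is also the principle of Barvinok's method [15].
- Operator concavity along lines is used by He, Saunderson and Fawzi [16] to construct self-concordant barriers.

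What is new is a dimension-free control of both the bias and the variance of such an expansion.

Section II sets up the model and Section III states the results. Section IV explains the tools, and Sections V and VI prove the upper and lower bounds. Auxiliary facts and the computations for specific functionals are in the appendices.

## II. Preliminaries

Let $\mathfrak A$ be the algebra of complex $S\times S$ matrices with a fixed block diagonal pattern, where $S\ge2$. A *state* is a positive semidefinite element of $\mathfrak A$ with unit trace. We observe i.i.d. random states $X_1,\dots,X_n$ with unknown law and mean $\Sigma$. The matrices themselves are observed, so no quantum measurement is involved.

If $\mathfrak A$ is diagonal, states are probability vectors, and $X=e_ie_i^*$ with probability $p_i$ is the model of [1]. If $\mathfrak A$ is the full algebra, we may take $X=xx^*$.

The *plug-in estimator* is $F(n^{-1}\sum_iX_i)$, which is the MLE in the discrete model. The minimax risk is
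$$R^*(F)=\inf_{\hat F}\ \sup_{\text{law of }X}\ \mathbb E\big(\hat F-F(\Sigma)\big)^2 .$$

A function $f$ on an interval is *operator concave* if $f(\frac{T+T'}2)\succeq\frac{f(T)+f(T')}2$ for all Hermitian $T,T'$ of equal size with spectra in that interval.

**Definition 1.** A real functional $F$ on states is *operator concave along lines* if it is continuous, it is $C^\infty$ on the positive definite states, and $t\mapsto F((1-t)A+tB)$ is operator concave on $(0,1)$ for all positive definite states $A,B$.

These functionals form a convex cone. It contains $\operatorname{tr}f(\Psi(A))$ whenever $f$ is continuous and operator concave on $[0,\infty)$ and $\Psi$ is a positive linear map (Appendix B).

For Hermitian $Z$ with range in that of $C\succeq0$, put $\chi_C(Z)=\operatorname{tr}(ZC^{-1}Z)$, with the inverse taken on the range of $C$. This is a nonnegative quadratic form in $Z$, and it decreases in $C$. For states, define
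$$\rho(A,B)=\chi_{A+B}(A-B)^{1/2}.$$
For probability vectors, $\rho$ is within a constant factor of the Hellinger distance. The moduli of a concave $F$ are
$$\omega_1(t)=\sup_{\rho(A,B)\le t}|F(A)-F(B)|,\qquad \omega_2(t)=\sup_{\rho(A,B)\le t}\Big[2F\big(\tfrac{A+B}2\big)-F(A)-F(B)\Big].$$
On a binary alphabet these are the Ditzian–Totik moduli used in [1], up to a rescaling of $t$.

*Notation.* We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, and $F'(A)[Z]$ for a directional derivative. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters $\eta,\alpha,\beta,\kappa$. **Throughout, $S\le n\ln n$, and $n$ exceeds a constant depending only on these parameters.**

## III. Main results

### A. Estimating a general functional

Extend $F$ homogeneously by $F(A)=(\operatorname{tr}A)F(A/\operatorname{tr}A)$. For a large absolute constant $C_0$ and a small constant $c=c(\eta)$, set
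$$\tau=\frac{C_0\ln n}{n},\qquad K=\lceil c\ln n\rceil,\qquad L=2K-1 .$$
With $T_K$ the Chebyshev polynomial, define weights $c_0=c_1=1$ and $c_2,\dots,c_L$ by
$$r(y)=\left(\frac{1-T_K(y)}{K^2(1-y)}\right)^2,\qquad \frac{1-r(y)}{1-y}=\sum_{j=2}^Lc_jy^{j-2}. \tag{1}$$
The weights do not depend on $F$.

Let $\hat\Sigma$ be the mean of the first $\lceil n/2\rceil$ observations, and let
$$M=\hat\Sigma+\tau I .$$
In the discrete model, $M$ is an unnormalized Dirichlet smoothed estimate. From the remaining observations form $L$ disjoint blocks of size $N=\lfloor n/(2L)\rfloor$, with means $Y_1,\dots,Y_L$. Let $F_j$ be the symmetric $j$-linear form $F^{(j)}(M)/j!$, and put
$$U=\sum_{j=0}^Lc_j\binom Lj^{-1}\sum_{b_1<\dots<b_j}F_j[Y_{b_1}-M,\dots,Y_{b_j}-M]. \tag{2}$$
The estimator $\hat F$ is $U$ clipped to the range of $F$ on states. By polarization, (2) needs at most $3^L\le n^\eta$ directional derivatives of $F$, all at $M$.

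**Theorem 1.** *Fix $\eta\in(0,1)$. There is $C=C(\eta)$ such that, for every $F$ that is operator concave along lines and every law of $X$,*
$$\big(\mathbb E(\hat F-F(\Sigma))^2\big)^{1/2}\lesssim\omega_2\left(C\sqrt{\frac S{n\ln n}}\right)+n^\eta\omega_1(n^{-1/2}). \tag{3}$$
*Suppose in addition that $|F'(A)[B-B']|\le g$ for all states $B,B'$ and all states $A\succeq I/(6n\ln n)$. Then*
$$\big(\mathbb E(\hat F-F(\Sigma))^2\big)^{1/2}\lesssim\omega_2\left(C\sqrt{\frac S{n\ln n}}\right)+\omega_1(n^{-1/2})+n^{\eta}\,\frac{g\sqrt S}{n}. \tag{4}$$

Since $\|A-B\|_1\le\sqrt2\,\rho(A,B)$, taking $\eta=\beta/4$ in (3) gives the following.

**Corollary 1.** *Fix $\beta\in(0,1]$. If $F$ is operator concave along lines and $|F(A)-F(B)|\le\|A-B\|_1^\beta$, then*
$$R^*(F)\lesssim\Big(\frac S{n\ln n}\Big)^\beta+n^{-\beta/2}.$$
*In particular, $n\gg S/\ln S$ samples suffice for consistency, uniformly over all such $F$.*

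The next theorem shows that the logarithm is the right gain, and that ordinary concavity does not produce it.

**Theorem 2.** *Fix $\kappa>1$, let $n\le S^\kappa$, and let $\mathfrak A$ be diagonal. Let $\mathcal F$ consist of the concave functionals with $|F(P)-F(Q)|\le\rho(P,Q)$. Let $\mathcal F_{\rm op}$ consist of those members that are operator concave along lines. Then*
$$\sup_{F\in\mathcal F_{\rm op}}R^*(F)\asymp\frac S{n\ln n},\qquad \sup_{F\in\mathcal F}R^*(F)\asymp\min\Big\{1,\frac Sn\Big\}.$$
*Over either class, the worst case risk of the plug-in estimator is of order $\min\{1,S/n\}$.*

### B. Estimating information measures

We apply Theorem 1 to four functionals.

- The von Neumann entropy $H(\Sigma)=-\operatorname{tr}\Sigma\ln\Sigma$.
- The power sum $\operatorname{tr}\Sigma^\alpha$, for $0<\alpha<1$.
- The mutual information $I_W(P)=H(PW)-\sum_xp_xH(W_x)$, where $W$ is a known channel with $S$ inputs and any finite output alphabet.
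- The fidelity $\Phi(\Sigma_1,\Sigma_2)=\|\Sigma_1^{1/2}\Sigma_2^{1/2}\|_1$, given $n$ observations from each of two laws.

For the fidelity we combine paired observations into the state $\frac12(X\oplus X')$, so we require $2S\le n\ln n$. For real matrices, $2-2\Phi$ is the squared Wasserstein distance between centered Gaussians with covariances $\Sigma_1,\Sigma_2$.

**Theorem 3.** *The minimax rates are as given in Table I, and they are attained by (2). For $I_W$, the upper bound holds for every channel and the lower bound holds for the noiseless channel.*

**Table I.** Squared error rates. The last column is inherited from the discrete model [1], for $n\ge15S$.

| Functional | Additional conditions | Minimax risk | Plug-in risk is at least of order |
|---|---|---|---|
| $H(\Sigma)$; $I_W$ for the worst $W$ | none | $\frac{S^2}{(n\ln n)^2}+\frac{\ln^2S}n$ | $\frac{S^2}{n^2}+\frac{\ln^2S}n$ |
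| $\operatorname{tr}\Sigma^\alpha$, $\frac12<\alpha<1$ | $n\gtrsim S^{1/\alpha}/\ln S$ | $\frac{S^2}{(n\ln n)^{2\alpha}}+\frac{S^{2-2\alpha}}n$ | $\frac{S^2}{n^{2\alpha}}+\frac{S^{2-2\alpha}}n$ |
| $\operatorname{tr}\Sigma^\alpha$, $0<\alpha\le\frac12$ | $S^{1/\alpha}/\ln S\lesssim n\le S^\kappa$ | $\frac{S^2}{(n\ln n)^{2\alpha}}$ | $\frac{S^2}{n^{2\alpha}}$ |
| $\Phi(\Sigma_1,\Sigma_2)$ | $2S\le n\ln n$, $n\le S^\kappa$ | $\frac S{n\ln n}$ | $\frac Sn$ |

Thus an unknown eigenbasis and arbitrary overlaps between the observed vectors cost only a constant factor in the worst case risk.

## IV. Fundamental ideas of our analysis

### A. Variance

For a separable functional, the variance is controlled symbol by symbol. Here we instead bound the multilinear forms $F_j$ in an operator norm. We then convert those bounds into second moments, one argument at a time, using the noncommutative little Grothendieck inequality of Pisier and Haagerup.

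**Lemma 1** ([17]). *If $u$ is a bounded linear map from a $C^*$-algebra to a Hilbert space, there are positive linear functionals $\phi_1,\phi_2$ of norm one such that*
$$\|u(Z)\|^2\le\|u\|^2\big(\phi_1(Z^*Z)+\phi_2(ZZ^*)\big)\quad\text{for all }Z.$$

### B. Bias

The point $M$ is smoothed by $\tau\asymp\ln n/n$. We will show that the weights (1) reduce the effective smoothing to $\tau/K^2\asymp1/(n\ln n)$.

By the Kraus–Bendat–Sherman theorem [18, Ch. V], an operator concave function on $(-1,1)$ has the form
$$f(t)=f(0)+f'(0)t-\int_{[-1,1]}\frac{t^2}{1-ty}\,d\mu(y) \tag{5}$$
for a finite positive measure $\mu$. Its Taylor coefficients of order at least two are therefore moments of $-\mu$. This leaves a one-dimensional approximation problem, however many variables $F$ has.

**Lemma 2.** *Let $f$ be continuous on $[-1,1]$ and operator concave inside, with Taylor coefficients $f_j$ at $0$. For $K\ge2$ and $s=K^{-2}$,*
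$$0\le\sum_{j=0}^Lc_jf_j-f(1)\le8\,\big[2f(1-s)-f(1)-f(1-2s)\big].$$

*Proof.* By monotone convergence, (5) holds at $t=1$. Since $f_j=-\int y^{j-2}d\mu$ for $j\ge2$, equation (1) gives
$$\sum_jc_jf_j-f(1)=\int\frac{r(y)}{1-y}\,d\mu(y).$$
On $[-1,1]$ we have $0\le1-T_K(y)\le\min\{K^2(1-y),2\}$. Hence
$$0\le r(y)\le\min\Big\{1,\frac{2s}{1-y}\Big\}^2\le\frac{16s^2}{(1-y+2s)^2}.$$
The second divided difference of $t^2/(1-ty)$ at $t_0,t_1,t_2$ is $\prod_i(1-t_iy)^{-1}$. So the bracket in the statement equals
$$\int\frac{2s^2\,d\mu(y)}{(1-y)(1-y+sy)(1-y+2sy)}\ \ge\ \int\frac{2s^2\,d\mu(y)}{(1-y)(1-y+2s)^2}.\qquad\blacksquare$$

### C. Lower bounds

All our lower bounds already hold in the discrete model. We use the method of two fuzzy hypotheses [19, Sec. 2.7.4]: if two priors give data laws at total variation distance $o(1)$, and the values of $F$ are separated by $\delta$ outside events of probability $o(1)$, then $R^*(F)\gtrsim\delta^2$. We also use the following bound.

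**Lemma 3** ([3]). *If $\xi,\xi'\in[0,\Lambda]$ have equal moments up to order $d>2e\Lambda$, then the mixtures $\mathbb E\,\mathsf{Poi}(\xi)$ and $\mathbb E\,\mathsf{Poi}(\xi')$ are within $(2e\Lambda/d)^d$ in total variation.*

## V. Proofs of the upper bounds

Write $w=\omega_1(n^{-1/2})$. Adding a constant to $F$ adds the same constant to $U$, so we may assume that $F$ vanishes at some state. Lemma 7(d) in Appendix A then gives
$$|F(A)|\le2nw\operatorname{tr}A\qquad(A\succeq0). \tag{6}$$
By Lemma 8, the homogeneous extension of $F$ is operator concave along every segment of positive definite matrices. Note also that $\operatorname{tr}M=1+S\tau\le1+C_0\ln^2n$.

Let $\mathcal E$ be the event that
$$M\succeq\tfrac34(\Sigma+\tau I)\quad\text{and}\quad\chi_{\Sigma+\tau I}(\hat\Sigma-\Sigma)\le S\tau. \tag{7}$$
Lemma 9 gives $\mathbb P(\mathcal E^c)\le n^{-2}$. Because of the clipping and Lemma 7(d), the event $\mathcal E^c$ contributes at most $4w^2$ to the risk. Clipping never increases the error, so from now on we condition on a pilot sample in $\mathcal E$ and study $U$.

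The conditional mean of $U$ is $\Pi(\Sigma)$, where
$$\Pi(A)=\sum_{j=0}^Lc_jF_j[A-M,\dots,A-M].$$

### A. Bounding the bias

We need the bias at $\Sigma$ and at nearby states.

**Lemma 4.** *If $\Sigma'$ is a state with $\frac12\Sigma\preceq\Sigma'\preceq\frac32\Sigma$ and $\chi_\Sigma(\Sigma'-\Sigma)\le1/n$, then*
$$0\le\Pi(\Sigma')-F(\Sigma')\lesssim\omega_2\big(C\sqrt{S/(n\ln n)}\big).$$

*Proof.* By (7), $\Sigma'\preceq2M$. Hence Lemma 2 applies to $f(t)=F(M+t(\Sigma'-M))$. Put $B=(1-2s)\Sigma'+2sM$. By homogeneity,
$$0\le\Pi(\Sigma')-F(\Sigma')\le8\,[F(\Sigma'+B)-F(\Sigma')-F(B)].$$
Let $T=\operatorname{tr}B=1+2sS\tau$. Since $sS\tau\asymp S/(n\ln n)\le1$, we have $T\lesssim1$.

The bracket is $1+T$ times the height of $F$ above its chord at one point of the segment from $\Sigma'$ to $B/T$. For a concave function, that height is at most twice the height at the midpoint. So the bracket is at most $(1+T)\,\omega_2(\rho(\Sigma',B/T))$.

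To bound the distance, write
$$\frac BT-\Sigma'=\frac{2s}T\Big[(\hat\Sigma-\Sigma)+(\Sigma-\Sigma')+\tau I-S\tau\Sigma'\Big].$$
The matrix $\Sigma'+B/T$ dominates $\Sigma'$. It also dominates a constant multiple of $\Sigma+s\tau I\succeq s(\Sigma+\tau I)$. Treating the four terms separately gives
$$\rho(\Sigma',B/T)^2\lesssim s^2\Big[\frac{S\tau}s+\frac1n+\frac{S\tau}s+S^2\tau^2\Big]\lesssim sS\tau\asymp\frac S{n\ln n}.\qquad\blacksquare$$

### B. Bounding the variance

Put $\|Z\|_M=\|M^{-1/2}ZM^{-1/2}\|$. All directions below are Hermitian elements of $\mathfrak A$.

The symbol $\Gamma$ denotes a factor $(C'\ln n/L)^{C'L}$, where the absolute constant $C'$ may change finitely many times. Such a factor absorbs $e^{O(L)}$ and fixed powers of $\ln n$. Since $\Gamma\le n^{O(c\ln(1/c))}$, we can choose $c$ so that every $\Gamma$ below is at most $n^\eta$.

The $k$th Taylor form of $\Pi$ at $\Sigma$ is
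$$\Pi_k[Z_1,\dots,Z_k]=\sum_{j=k}^Lc_j\binom jkF_j[Z_1,\dots,Z_k,\Sigma-M,\dots,\Sigma-M]. \tag{8}$$
Expanding (2) around $\Sigma$ gives
$$U-\Pi(\Sigma)=\sum_{k=1}^L\binom Lk^{-1}\sum_{b_1<\dots<b_k}\Pi_k[Y_{b_1}-\Sigma,\dots,Y_{b_k}-\Sigma].$$
Distinct terms are orthogonal. For independent copies $X^{(i)}$ of $X$, let
$$V_k=\mathbb E\,\Pi_k[X^{(1)}-\Sigma,\dots,X^{(k)}-\Sigma]^2.$$
Using $\binom Lk\ge(L/k)^k$ and $LN\ge n/3$, we get
$$\operatorname{Var}U=\sum_{k=1}^L\frac{V_k}{N^k\binom Lk}\le\sum_{k=1}^LV_k\Big(\frac{3k}n\Big)^k. \tag{9}$$

The next lemma turns a bound on one first derivative into a bound on all mixed derivatives containing that direction.

**Lemma 5.** *Suppose that $\|D\|_M\le n$, and that $|F'(A)[D]|\le a$ whenever $\|A-M\|_M\le\frac12$. Then, for $1\le k\le L$,*
$$|\Pi_k[D,Z_2,\dots,Z_k]|\le\Gamma\,(a+n^{-5}w)\prod_{i=2}^k\|Z_i\|_M .$$

*Proof.* We begin with a crude bound valid for all orders. Let $\|Z\|_M\le1$ and apply (5) to $f(t)=F(M+tZ)$. For $j\ge2$,
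$$|f_j|\le\mu([-1,1])\le\tfrac12\,[2f(0)-f(1)-f(-1)].$$
Concavity gives $|f_1|\le\max_\pm|f(\pm1)-f(0)|$. By (6), $|f_j|\le n^2w$ for every $j\ge1$. Polarization costs a factor at most $j^j/j!\le e^j$, so
$$|F_j[Z_1,\dots,Z_j]|\le e^jn^2w\prod_i\|Z_i\|_M. \tag{10}$$

By (5), $F(M+Z)$ equals its Taylor series when $\|Z\|_M<1$. By (10), this series may be differentiated termwise when $\|Z\|_M<1/e$. Thus, for $\|Z\|_M\le1$ and $|t|\le1/20$,
$$F'(M+tZ)[D]=\sum_{i\ge0}\varphi_it^i,\qquad\varphi_i=(i+1)F_{i+1}[D,Z,\dots,Z].$$
Here $|\varphi_i|\le(i+1)e^{i+1}n^3w$. The terms of degree above $m=\lceil10\ln n\rceil$ therefore sum to at most $n^{-5}w$ in absolute value. The remaining polynomial is bounded by $a'=a+n^{-5}w$ on $[-\frac1{20},\frac1{20}]$.

Lemma 10 now gives, for $i<L$,
$$|\varphi_i|\le a'\frac{(20m)^i}{i!}\le a'\Big(\frac{20em}L\Big)^L\le\Gamma a'.$$
Polarizing in $Z$ proves the asserted bound with $F_j$ in place of $\Pi_k$, for all $j\le L$.

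It remains to use (8). We have $\|\Sigma-M\|_M\le1$, because $0\preceq\Sigma\preceq2M$. Since $|r|\le1$ on $[-1,1]$, Lemma 10 bounds the sum of the absolute coefficients of $r$ by $e^L$. Each $c_j$ with $j\ge2$ is a partial sum of the coefficients of $1-r$, so $|c_j|\le1+e^L$. $\blacksquare$

**Lemma 6.** *Let $u$ be a real linear map from the Hermitian part of $\mathfrak A$ to a real Hilbert space, with $\|u(Z)\|\le a\|Z\|_M$. Then $\mathbb E\|u(X-\Sigma)\|^2\le8a^2/\tau$.*

*Proof.* The complexification of $Z\mapsto u(M^{1/2}ZM^{1/2})$ has norm at most $\sqrt2a$. Put $G=M^{-1/2}XM^{-1/2}$. Lemma 1 provides a positive functional $\phi$ of norm one with
$$\|u(X-\Sigma)\|^2\le4a^2\phi\big((G-\mathbb EG)^2\big).$$
Since $0\preceq G\preceq I/\tau$ and $\mathbb EG\preceq2I$, we have $\mathbb E(G-\mathbb EG)^2\preceq\mathbb EG^2\preceq2I/\tau$. $\blacksquare$

**Proof of (3).** Let $\psi=\psi(X)$ have mean zero and variance one, and put $D=\mathbb E[\psi X]$. Then $\operatorname{tr}D=0$, and Lemma 7(a) gives $\chi_\Sigma(D)\le1$.

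If $\|A-M\|_M\le\frac12$, then $A\succeq\Sigma/3$ and $A\succeq\tau I/2$. Hence
$$\chi_A(D)\le3,\qquad\|A^{-1/2}DA^{-1/2}\|^2\le\|A^{-1}\|\,\chi_A(D)\le6/\tau\le n .$$
Take $\delta=1/(3\sqrt n)$ and $T=\operatorname{tr}A\ge\frac12$. The matrices $(A\pm\delta D)/T$ are states, and their squared $\rho$-distance from $A/T$ is at most $3\delta^2/T\le1/n$. By concavity,
$$|F'(A)[D]|\le\delta^{-1}\max_\pm|F(A\pm\delta D)-F(A)|\le3\sqrt n\,Tw\le\Gamma\sqrt n\,w .$$

Apply Lemma 5 and take the supremum over $\psi$. This gives
$$\big\|\Pi_k[X-\Sigma,Z_2,\dots,Z_k]\big\|_{L^2}\le\Gamma\sqrt n\,w\prod_{i\ge2}\|Z_i\|_M .$$
Now apply Lemma 6 successively to arguments $2,\dots,k$. At each step, the Hilbert space is $L^2$ of the observations already inserted. We obtain
$$V_k\le\Gamma nw^2(8/\tau)^{k-1}.$$
Since $24L\le n\tau$, inequality (9) yields $\operatorname{Var}U\le\Gamma w^2$. Lemma 4 with $\Sigma'=\Sigma$ completes the proof. $\blacksquare$

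**Proof of (4).** If $\|A-M\|_M\le\frac12$, then
$$\frac A{\operatorname{tr}A}\succeq\frac I{3(S+1/\tau)}\succeq\frac I{6n\ln n}.$$
The derivative of the homogeneous extension is unchanged by rescaling $A$. Also $\|B-\Sigma\|_M\le1/\tau\le n$ for every state $B$. With $g'=g+n^{-5}w$, Lemma 5 gives
$$|\Pi_k[B-\Sigma,Z_2,\dots,Z_k]|\le\Gamma g'\prod_{i\ge2}\|Z_i\|_M. \tag{11}$$

*Terms of order at least two.* Fix $k\ge2$ and $Z_3,\dots,Z_k$ of norm at most one. For independent $X,X'$, put
$$h(X,X')=\Pi_k[X-\Sigma,X'-\Sigma,Z_3,\dots,Z_k].$$
By (11), $|h|\le\Gamma g'\|X'-\Sigma\|_M$. For fixed $X'$, let $\epsilon(X)$ be the sign of $h$. The matrix $\mathbb E_X[\epsilon(X)(X-\Sigma)]$ lies between $-2\Sigma$ and $2\Sigma$, so its $M$-norm is at most $4$. Using (11) with $B=X'$ gives $\mathbb E_X|h|\le\Gamma g'$.

Finally, $\mathbb E\|X'-\Sigma\|_M\le2\operatorname{tr}(M^{-1}\Sigma)\le4S$. Multiplying these bounds gives $\mathbb Eh^2\le\Gamma g'^2S$. Lemma 6, applied to the other arguments, then gives $V_k\le\Gamma g'^2S(8/\tau)^{k-2}$. Therefore
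$$v^2:=\sum_{k\ge2}V_k\Big(\frac{3k}n\Big)^k\le\frac{\Gamma g'^2S}{n^2}. \tag{12}$$

*The linear term.* Let $\ell(X)=\Pi_1[X-\Sigma]$, so that $V_1=\mathbb E\ell^2$ and $\|\ell\|_\infty\le\Gamma g'$. If $nV_1\le4\|\ell\|_\infty^2$, then $V_1/n\le\Gamma g'^2/n^2$, which is within the bound in (12).

Otherwise put $\psi=\ell/\sqrt{nV_1}$. Then $|\psi|\le\frac12$, $\mathbb E\psi=0$ and $\mathbb E\psi^2=1/n$. By Lemma 7(a), the state $\Sigma'=\mathbb E[(1+\psi)X]$ satisfies the hypotheses of Lemma 4, and $\rho(\Sigma,\Sigma')\le n^{-1/2}$.

In the expansion
$$\Pi(\Sigma')-\Pi(\Sigma)=\sum_{k\ge1}\Pi_k[\Sigma'-\Sigma,\dots,\Sigma'-\Sigma],$$
the first term is $\mathbb E[\psi\ell]=\sqrt{V_1/n}$. By Cauchy–Schwarz, the $k$th term is at most $\sqrt{V_k/n^k}$ in absolute value, and these bounds sum over $k\ge2$ to at most $v$. Applying Lemma 4 at both states, we get
$$\sqrt{V_1/n}\lesssim w+\omega_2\big(C\sqrt{S/(n\ln n)}\big)+v .$$
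Together with (9), (12) and Lemma 4, this proves (4). $\blacksquare$

### C. The upper bounds in Theorems 2 and 3

*Lipschitz functionals.* If $|F(A)-F(B)|\le\rho(A,B)$, then $\omega_1(t)\le t$. The midpoint of $A,B$ is within $\rho(A,B)/\sqrt2$ of each, so $\omega_2(t)\le\sqrt2t$. With $\eta=1/(4\kappa)$, inequality (3) bounds the risk by a constant times
$$\frac S{n\ln n}+\frac{\sqrt S}n\lesssim\frac S{n\ln n}.$$
This covers $\mathcal F_{\rm op}$ and, by Lemma 11 in Appendix B, the fidelity.

For the sample mean $\bar X$,
$$\mathbb E\rho(\bar X,\Sigma)^2\le\mathbb E\chi_\Sigma(\bar X-\Sigma)\le n^{-1}\operatorname{tr}(\Sigma^{-1}\mathbb EX^2)\le S/n.$$
Since $\rho^2\le2$, the plug-in risk over $\mathcal F$ is $\lesssim\min\{1,S/n\}$.

*Entropy and mutual information.* Use (4) with $\eta=1/8$ and Lemma 11. The risk is at most a constant times
$$\frac{S^2}{(n\ln n)^2}+\frac{\ln^2S}n+\frac{S\ln^2n}{n^{7/4}}.$$
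The first term absorbs the last if $S\ge\sqrt n$, and the second absorbs it otherwise.

*Power sums with $\alpha>\frac12$.* Use (4) with $\eta=(2\alpha-1)/7$ and Lemma 11. Apart from the terms in Table I, we get $O(Sn^{3\eta-2\alpha})$. This is $\lesssim S^2/(n\ln n)^{2\alpha}$ if $S\ge n^{4\eta}$, and $\lesssim1/n$ otherwise.

*Power sums with $\alpha\le\frac12$.* Use (3) with $\eta=\alpha/(2\kappa)$ and Lemma 11. The first term of (3) is $\lesssim S(n\ln n)^{-\alpha}$. The second is $\lesssim S^{1-\alpha/2}n^{-\alpha}\lesssim S(n\ln n)^{-\alpha}$. $\blacksquare$

## VI. Proofs of the lower bounds

### A. Entropy, power sums and mutual information

Restrict $X$ to the matrices $e_ie_i^*$, and take $W$ noiseless. The problems become estimation of the Shannon entropy and of $\sum_ip_i^\alpha$. Their minimax rates are those in the first three rows of Table I, under the conditions listed there [2], [3]. See also [1, Table I].

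### B. Fidelity and the class $\mathcal F_{\rm op}$

Let $F_*(P)=\sum_i\sqrt{p_i/S}$, the fidelity between $P$ and the uniform distribution. It lies in $\mathcal F_{\rm op}$, since $|F_*(P)-F_*(Q)|\le\|\sqrt P-\sqrt Q\|_2\le\rho(P,Q)$. It suffices to prove $R^*(F_*)\gtrsim S/(n\ln n)$. The argument is the moment matching method of [2], [3], [8], and we include it for completeness.

Let $d=\lceil2\ln S\rceil$ and let $a$ be a large constant. Consider Lagrange extrapolation to $0$ from the nodes $1$, $a/2$ and $ai^2$ for $1\le i\le d$. The respective weights are
$$1+O(1/a),\qquad O(1/a),\qquad O\big(1/(ai^4)\big).$$
These follow from the product formula for the weights and the identity
$$\prod_{j\le d,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(d!)^2}{(d-i)!(d+i)!}\le2 .$$

Subtract these weighted point masses from $\delta_0$. The resulting signed measure annihilates polynomials of degree at most $d$. Its normalized positive and negative parts are the laws of variables $\xi_0,\xi_1\in[0,ad^2]$. They have equal moments up to order $d$, a common mean $O(1)$, and
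$$\mathbb E\sqrt{\xi_1}-\mathbb E\sqrt{\xi_0}=1+O(a^{-1/2})\ge\tfrac12 .$$

Put $\lambda=1/(4e^2and)\asymp1/(n\ln n)$, so that $S\lambda\lesssim1$. Under hypothesis $b\in\{0,1\}$, let $q_1,\dots,q_{S-1}$ be independent copies of $\lambda\xi_b$. Set $q_S=1$ and $P=q/\|q\|_1$.

Independent counts with laws $\mathsf{Poi}(2nq_i)$ supply at least $n$ samples from $P$ with probability $1-o(1)$. By Lemma 3, their laws under the two hypotheses are within $Se^{-d}=o(1)$ in total variation.

The norm $\|q\|_1\ge1$ has the same bounded mean under both hypotheses. Its standard deviation is $O(\lambda d^2\sqrt S)=o(\sqrt{S\lambda})$. The sum $\sum_i\sqrt{q_i/S}$ has standard deviation $O(\sqrt\lambda)$, and its two means are bounded and differ by $\gtrsim\sqrt{S\lambda}$. By Chebyshev's inequality, the values of $F_*(P)$ are separated by $\gtrsim\sqrt{S\lambda}$ with probability $1-o(1)$. This proves the bound.

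For $n\ge S$, the proof of [1, Theorem 2] with $\alpha=\frac12$ shows that the MLE of $F_*$ has worst case bias $\gtrsim\sqrt{S/n}$. By Jensen's inequality, the absolute plug-in bias of a concave functional is nonincreasing in $n$. So the worst case bias is $\gtrsim1$ for $n<S$.

### C. General concave functionals

We use a standard random coding argument. Let $m=\lfloor S/2\rfloor$ and $\delta^2=\min\{1,m/(32n)\}$. For $\theta\in\{\pm1\}^m$, let $P_\theta$ give mass $(1\pm\delta\theta_i)/(2m)$ to the symbol $(i,\pm)$.

The likelihood ratio of $P_\theta^{\otimes n}$ with respect to the uniform law on these symbols has second moment $(1+\delta^2)^n\le e^{m/32}$. Draw a list $\mathcal C$ of $\lceil e^{m/16}\rceil$ independent uniform sign vectors. Compare the average likelihood ratio over $\mathcal C$ with the average over all $\theta$. Their expected squared $L^2$ distance is at most $e^{-m/32}$. We can therefore fix a list for which the two mixtures are within $o(1)$ in total variation.

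The functional
$$F(P)=-\frac1{\sqrt2}\max_{\sigma\in\mathcal C}\sum_i\sigma_i(p_{i,+}-p_{i,-})$$
belongs to $\mathcal F$. For $\theta\in\mathcal C$ we have $F(P_\theta)=-\delta/\sqrt2$. For uniform $\theta$, Hoeffding's inequality gives $F(P_\theta)\ge-\delta/(2\sqrt2)$ except with probability at most $|\mathcal C|e^{-m/8}=o(1)$. Hence $R^*(F)\gtrsim\delta^2$. This completes the proofs of Theorems 2 and 3. $\blacksquare$

## Appendix A. Auxiliary lemmas

**Lemma 7.** *Let $A,B$ be states and $A_u=(1-u)A+uB$.*

*(a) If $X$ is a random state with mean $\Sigma$ and $\psi$ is real and square integrable, then $\chi_\Sigma(\mathbb E[\psi X])\le\mathbb E\psi^2$.*

*(b) $\|A-B\|_1\le\sqrt2\rho(A,B)$ and $\rho(A,B)^2\le2$.*

*(c) $\chi_{A_u}(B-A)\le\rho(A,B)^2/\min\{u,1-u\}$ for $0<u<1$.*

*(d) $|F(A)-F(B)|\le2n\,\omega_1(n^{-1/2})$.*

*Proof.* (a) With $D=\mathbb E[\psi X]$, the block matrix $\begin{pmatrix}\mathbb E[\psi^2X]&D\\D&\Sigma\end{pmatrix}$ is positive semidefinite. Take the trace of its Schur complement.

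(b) The first inequality is Cauchy–Schwarz for Schatten norms. The second is (a) with $(X,\psi)$ uniform on $\{(A,1),(B,-1)\}$.

(c) We have $A_u\succeq\min\{u,1-u\}(A+B)$.

(d) Cut the segment into $2n$ equal pieces. The endpoints of each piece sum to at least $(A+B)/(2n)$, so their squared distance is at most $\rho(A,B)^2/(2n)\le1/n$. $\blacksquare$

**Lemma 8.** *If $F$ is operator concave along lines, its homogeneous extension is operator concave along every segment of positive definite matrices.*

*Proof.* By (5), on a segment of states $F$ is an affine function minus a positive mixture of functions $p^2/q$, where $p,q$ are affine and $q>0$. Multiplying by the trace and substituting the normalized point preserves this form. Each $p^2/q$ is either a convex quadratic, or an affine function plus a nonnegative multiple of $1/q$. Both are operator convex. $\blacksquare$

**Lemma 9.** *For $C_0$ large enough, (7) holds with probability at least $1-n^{-2}$.*

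*Proof.* Bernstein's inequality for independent centered summands of norm at most $b$ gives the tail bound $2J\exp(-t^2/(2\nu+2bt/3))$. For Hermitian matrices, $J=S$ and $\nu$ is the norm of the sum of the expected squares [20]. For Hilbert space vectors, $J=1$ and $\nu$ is the sum of the expected squared norms [21].

Put $Q=(\Sigma+\tau I)^{-1/2}$. Both $Q(X-\Sigma)Q$ and its expected square have norm at most $1/\tau$. Thus $\|Q(\hat\Sigma-\Sigma)Q\|\le\frac14$ except with probability $2Se^{-c'n\tau}$, for an absolute $c'>0$. This gives the first part of (7).

The matrix $(X-\Sigma)Q$ has Frobenius norm at most $2/\sqrt\tau$, and its expected squared Frobenius norm is at most $S$. Thus the second part fails with probability at most $2e^{-c'n\tau}$. Finally, $S\le n^2$ and $n\tau=C_0\ln n$. $\blacksquare$

**Lemma 10** (V. A. Markov; see [22]). *If a real polynomial of degree at most $m$ is bounded by one on $[-1,1]$, its coefficient of $t^i$ is at most $m^i/i!$ in absolute value.*

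## Appendix B. Moduli of the information measures

**Lemma 11.** *The four functionals of Section III-B are operator concave along lines. Up to constants, they satisfy the following upper bounds.*

| Functional | $\omega_2(t)$ | $\omega_1(t)$ | $g$ |
|---|---|---|---|
| $H$, $I_W$ | $t^2$ | $t\ln S$ | $\ln n$ |
| $\operatorname{tr}A^\alpha$, $\alpha>\frac12$ | $S^{1-\alpha}t^{2\alpha}$ | $S^{1-\alpha}t$ | $(n\ln n)^{1-\alpha}$ |
| $\operatorname{tr}A^\alpha$, $\alpha\le\frac12$ | $S^{1-\alpha}t^{2\alpha}$ | $S^{1-\alpha}t^{2\alpha}$ | not needed |
| $F(A\oplus B)=2\Phi(A,B)$ | $t$ | $t$ | not needed |

*Proof.* Continuity and interior smoothness are clear.

*Operator concavity of trace functionals.* Let $f$ be operator concave and $h(t)=\operatorname{tr}f(A+tZ)$. For a Hermitian matrix $T$, the matrix $h(T)$ is the partial trace of $f(A\otimes I+Z\otimes T)$, which is concave in $T$. So $h$ is operator concave. Positive linear maps send segments to segments, and $-x\ln x$ and $x^\alpha$ are operator concave [18]. This covers the first three functionals.

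*Operator concavity of the fidelity.* This is a case of [16]. We give a short proof by Epstein's method [23].

Let $A,A',B,B'\succ0$ and $\operatorname{Im}z>0$, and put $A_z=A+zA'$ and $B_z=B+zB'$. If $A_zB_zv=\zeta v$ and $u=B_zv$, then
$$\zeta=\frac{u^*A_zu}{\overline{v^*B_zv}},\qquad\text{so}\quad0<\arg\zeta<2\arg z .$$
Choose square roots in the upper half-plane. Then $h(z)=\operatorname{tr}(A_zB_z)^{1/2}$ is holomorphic with positive imaginary part. On $(0,\infty)$ it has the continuous boundary values $\Phi(A_z,B_z)$.

By Loewner's theorem [18], $h$ is an affine function plus a positive mixture of the functions $z/(z+y)$, $y>0$. By homogeneity, the fidelity along the segment from $(A,B)$ to $(A',B')$ is $(1-t)h(t/(1-t))$. This is affine plus a positive mixture of the operator concave functions $t(1-t)/(t+y(1-t))$.

For the moduli we may assume $A,B\succ0$, by mixing both with $I/S$ and passing to the limit. Write $Z=B-A$ and $\rho=\rho(A,B)$.

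*First-order moduli.* Let $G(A)$ be a gradient of $F$, defined up to a multiple of $I$. Suppose that $\operatorname{tr}(AG(A)^2)\le\sigma^2$ at all positive definite states. Cauchy–Schwarz and Lemma 7(c) give
$$|F(B)-F(A)|\le\int_0^1\sigma\,\chi_{A_u}(Z)^{1/2}\,du\le2\sqrt2\,\sigma\rho. \tag{13}$$

- For $H$, take $G=-\ln A$. Then $\sigma^2\lesssim\ln^2S$.
- For $I_W$, take $G_x=D(W_x\|PW)$, which lies in $[0,\ln(1/p_x)]$. Again $\sigma^2\lesssim\ln^2S$.
- For $\alpha>\frac12$, take $G=\alpha A^{\alpha-1}$. Then $\sigma^2\le S^{2-2\alpha}$.

These three gradients also give the stated values of $g$.

For $\alpha\le\frac12$, the functional $\operatorname{tr}(A+\lambda I)^\alpha$ is within $S\lambda^\alpha$ of $\operatorname{tr}A^\alpha$ and has $\sigma^2\le S\lambda^{2\alpha-1}$. Taking $\lambda=t^2/S$ gives the stated modulus.

For the fidelity, $2\Phi(A,B)=\min_{R\succ0}\operatorname{tr}(AR+BR^{-1})$, and the minimizer satisfies $RAR=B$. The gradient is $R\oplus R^{-1}$, so $\sigma^2=\operatorname{tr}B+\operatorname{tr}A=1$. By (13), the fidelity is Lipschitz in $\rho$, which bounds both moduli.

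*Second-order moduli.* With $f(u)=F(A_u)$,
$$2f(\tfrac12)-f(0)-f(1)=\int_0^1\min\{u,1-u\}\,|f''(u)|\,du .$$
In an eigenbasis of $A_u$, with eigenvalues $a_i$, the entropy has
$$|f''(u)|=\sum_{i,j}|Z_{ij}|^2\,\frac{\ln a_i-\ln a_j}{a_i-a_j}\le\sum_{i,j}|Z_{ij}|^2\,\frac{a_i^{-1}+a_j^{-1}}2=\chi_{A_u}(Z).$$
For $I_W$, Cauchy–Schwarz gives $|f''(u)|=\sum_y(ZW)_y^2/(A_uW)_y\le\chi_{A_u}(Z)$. In both cases Lemma 7(c) yields $\omega_2(t)\le t^2$.

For the power sums, use the representation
$$x^\alpha=k_\alpha\int_0^\infty\ln(1+x/\lambda)\,\lambda^{\alpha-1}d\lambda,\qquad k_\alpha>0.$$
Put $C=\frac12(A+B)+\lambda I$ and $Y=\frac12C^{-1/2}ZC^{-1/2}$. The second difference of $\ln\det(I+\cdot/\lambda)$ is $-\ln\det(I-Y^2)$. Moreover,
$$\operatorname{tr}\big[Y^2(I+Y)^{-1}\big]=\tfrac14\operatorname{tr}\big[ZC^{-1}Z(B+\lambda I)^{-1}\big]\le\frac{\rho^2}{2\lambda}.$$
The same bound holds with $-Y$ and $A$ in place of $Y$ and $B$. Averaging gives $\operatorname{tr}[Y^2(I-Y^2)^{-1}]\le\rho^2/(2\lambda)$. By Jensen's inequality,
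$$-\ln\det(I-Y^2)\le S\ln\Big(1+\frac{\rho^2}{2S\lambda}\Big).$$
Integrating over $\lambda$ gives $\omega_2(t)\le S\,(t^2/(2S))^\alpha$. $\blacksquare$

## References

[1] J. Jiao, K. Venkat, Y. Han and T. Weissman, "Maximum likelihood estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2017; arXiv:1406.6959.

[2] J. Jiao, K. Venkat, Y. Han and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[3] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[4] G. Valiant and P. Valiant, "Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

[5] Y. Hao and A. Orlitsky, "Data amplification: instance-optimal property estimation," *ICML*, 2020; arXiv:1903.01432.

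[6] J. Acharya, H. Das, A. Orlitsky and A. T. Suresh, "A unified maximum likelihood approach for estimating symmetric properties of discrete distributions," *ICML*, 2017.

[7] Y. Han, J. Jiao and T. Weissman, "Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance," *COLT*, 2018.

[8] Y. Han, J. Jiao and T. Weissman, "Minimax rate-optimal estimation of divergences between discrete distributions," arXiv:1605.09124, 2016.

[9] F. Bach, "Information theory with kernel methods," *IEEE Trans. Inf. Theory*, 2023.

[10] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, 2017.

[11] V. Koltchinskii, "Asymptotically efficient estimation of smooth functionals of covariance operators," *J. Eur. Math. Soc.*, 2021.

[12] W. Chang and A. K. Kuchibhotla, "Sharp debiasing for smooth functional estimation in Banach spaces," arXiv:2604.01470, 2026.

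[13] A. Nemirovski, *Topics in Non-parametric Statistics*, Saint-Flour lectures, Springer, 2000.

[14] J. Robins, L. Li, E. Tchetgen and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, vol. 2, 2008.

[15] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer, 2016.

[16] K. He, J. Saunderson and H. Fawzi, "Operator convexity along lines, self-concordance, and sandwiched Rényi entropies," preprint, 2025.

[17] U. Haagerup, "The Grothendieck inequality for bilinear forms on $C^*$-algebras," *Adv. Math.*, 1985.

[18] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

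[22] I. P. Natanson, *Constructive Function Theory*, vol. I, Ungar, 1964.

[23] H. Epstein, "Remarks on two theorems of E. Lieb," *Comm. Math. Phys.*, 1973.
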